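# Rectangular Rescaling Lets ℓ¹ Minimization Correct Any Error Fraction below One Half on Suitable Codes of Positive Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of $x\in\mathbb R^n$ from a sparsely corrupted codeword $y\in\mathbb R^m$ by minimizing $\|M(y-Ax)\|_1$, where the fixed matrix $M$ need not be diagonal or square. When $n\ge2$, no square $M$ can correct all errors on a third of the entries. We show that rectangular matrices remove this limit. For every $\varepsilon>0$ there are codebooks of small but constant rate on which $O(m/\varepsilon^2)$ pairwise differences correct every pattern of $(1/2-\varepsilon)m$ errors. For large $n$, this number of rows has optimal order among matrices with two nonzero entries per row. We also show that every codebook has an $M$, in general exponentially large, that corrects all errors below half its minimum distance, and that some codebooks require exponential size.**

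## I. INTRODUCTION

A message $x_0\in\mathbb R^n$ is encoded as $Ax_0\in\mathbb R^m$, and an adversary alters some of the entries. For suitable $A$, minimizing $\|y-Ax\|_1$ recovers $x_0$ even if a constant fraction of the received word $y$ is wrong [1]. Minimizing the number of disagreements, $\|y-Ax\|_0$, tolerates a fraction approaching $1/2$ at low rate. Two results measure what the convex program gives up:

1) *Gaussian codebooks:* the correctable fraction tends to $0.2390\ldots$ as the rate $n/m$ tends to zero [2]. This constant appeared earlier in work on centrally symmetric polytopes [3].
2) *Arbitrary codebooks:* if $n\ge2$, at most $(m-n+1)/3$ errors can be corrected. This is the McMullen–Shephard bound [4], [5], read through the correspondence between ℓ¹ recovery and neighborly polytopes [6].

Sharon, Wright and Ma [7] widened the operating range of a given codebook by multiplying the residual by an optimal diagonal matrix. Similar weights have been used in robust regression [8]. A diagonally rescaled codebook is just another codebook, so the bound of one third still applies. Footnote 7 of [7] leaves open what a non-diagonal matrix can achieve. It also identifies the difficulty: such a matrix spreads each error over several entries.

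Other routes to $1/2$ change the problem. One may use a non-convex loss [9], [10], or assume that the errors occupy whole blocks of a known partition [11]. Objectives of the form $\|Mw\|_1$ are familiar from total variation denoising [12] and ℓ¹-analysis [13], where $M$ is chosen to make the signal sparser. They also serve as preconditioners for ill-conditioned random designs [14]. In our setting the error is already sparse, and $M$ makes it denser.

*Contributions of this paper:* We show that a rectangular $M$ can nevertheless close the gap between ℓ¹ and ℓ⁰ minimization. The decoder remains a single least-absolute-deviations problem in the original unknowns.

1) Suitable random codebooks of positive rate are decoded from any fraction $1/2-\varepsilon$ of errors by at most $2m/\varepsilon^2$ differences of pairs of residuals (Theorem 6 and Corollary 7). The recovery is stable under dense noise. The rate depends on $\varepsilon$ and is very small.
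2) Extra rows are essential, since square matrices obey the bound of one third (Proposition 2). If each row has at most two nonzero entries and $n$ is large, order $m/\varepsilon^2$ rows are necessary (Theorem 8).
3) Every codebook can be decoded up to half its minimum distance by some $M$ (Theorem 10). This $M$ may be exponentially large, and for some codebooks it must be (Theorem 11).

*Organization of this paper:* §II defines the rescaled threshold and treats square matrices. §III studies pairwise differences. §IV treats arbitrary codebooks, and §V lists open questions.

## II. RESCALED ℓ¹ MINIMIZATION

### A. The equivalence threshold

Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $M\in\mathbb R^{N\times m}$. The matrix $M$ may depend on $A$, but not on the received word. We decode by
$$\hat x=\arg\min_x\|M(y-Ax)\|_1. \tag{1}$$
We write $A_j$ for the $j$-th row of $A$, and $A_I$ for the submatrix of rows indexed by $I$.

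*Definition 1:* $T^*(A;M)$ is the largest $T$ such that $x_0$ is the unique solution of (1) whenever $\|y-Ax_0\|_0\le T$. Equivalently,
$$\|M(e+Az)\|_1>\|Me\|_1\qquad\text{for all } z\neq0,\ \|e\|_0\le T. \tag{2}$$
We set $T^*(A;M)=-1$ if this fails for $T=0$. When $M$ is the identity we write $T^*(A)$, as in [7].

Let $\Delta=\min_{z\ne0}\|Az\|_0$ be the minimum distance. No decoder corrects all patterns of $\lceil\Delta/2\rceil$ errors, so
$$T^*(A;M)<\Delta/2\le m/2. \tag{3}$$

If the columns of $A$ span the kernel of $B$, then (2) also says that minimizing $\|Mw\|_1$ subject to $Bw=Be$ recovers every $T$-sparse $e$. Our results therefore apply to sparse signal reconstruction as well.

### B. Square matrices

*Proposition 2:* For every $M$, $T^*(A;M)\le T^*(MA)$. In particular, if $n\ge2$ and $N\le m$, then $T^*(A;M)\le(m-n+1)/3$.

*Proof:* We may assume $T=T^*(A;M)\ge0$, so that $MA$ has rank $n$. Let $v=Az\neq0$, and let $I$ index at most $T$ rows of $M$. The column space of $M_I$ is spanned by at most $T$ of its columns. Hence some $e$ with $\|e\|_0\le T$ satisfies $M_Ie=-M_Iv$. By (2),
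$$0<\|M(e+v)\|_1-\|Me\|_1\le\|M_{I^c}v\|_1-\|M_Iv\|_1 .$$
The triangle inequality now gives $\|e'+MAz\|_1>\|e'\|_1$ for every $e'\in\mathbb R^N$ supported on $I$. Thus $T^*(MA)\ge T$. The last claim is the McMullen–Shephard bound applied to $MA$. ■

A square matrix therefore never does better than the best unscaled codebook of the same size.

## III. DECODING WITH PAIRWISE DIFFERENCES

### A. A condition for equivalence on a graph

Take a graph with vertex set $\{1,\dots,m\}$. Let $M$ be its incidence matrix, so that $\|Mw\|_1$ is the sum of $|w_i-w_j|$ over the edges $ij$. For $v\in\mathbb R^m$ define
$$g_i(v)=\sum_{j\sim i}|v_i-v_j|,\qquad (Lv)_i=\sum_{j\sim i}(v_i-v_j).$$

*Proposition 3:* For all $e,v\in\mathbb R^m$, with $S$ the support of $e$,
$$\|M(e+v)\|_1-\|Me\|_1\ \ge\ \|Mv\|_1-\sum_{i\in S}\big(g_i(v)+|(Lv)_i|\big). \tag{4}$$

*Proof:* Orient the edges arbitrarily, and put $\sigma_i=\operatorname{sign}(e_i)$, with $\operatorname{sign}(0)=0$. For an edge $ij$, let $s_{ij}=\operatorname{sign}(e_i-e_j)$ if $e_i\ne e_j$, and $s_{ij}=\operatorname{sign}(v_i-v_j)$ otherwise. This is a subgradient of the absolute value at $e_i-e_j$. So the left side of (4) is at least
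$$\sum_{ij}s_{ij}(v_i-v_j)=\sum_{ij}\big(s_{ij}-\sigma_i+\sigma_j\big)(v_i-v_j)+\sum_{i\in S}\sigma_i(Lv)_i .$$
Consider the term of the first sum on the right for an edge with $t$ endpoints in $S$.

- If $t=0$, the term equals $|v_i-v_j|$.
- If $t=1$, then $s_{ij}=\sigma_i-\sigma_j$ and the term vanishes.
- If $t=2$, then $\sigma_i-\sigma_j$ is $0$ or $2s_{ij}$. The coefficient is $\pm s_{ij}$, so the term is at least $-|v_i-v_j|$.

In every case the term is at least $(1-t)|v_i-v_j|$. These bounds sum to $\|Mv\|_1-\sum_{i\in S}g_i(v)$, which proves (4). ■

Note that $\|Mv\|_1=\frac12\sum_ig_i(v)$. When $Lv$ is negligible, the adversary must therefore capture half of the total of the numbers $g_i(v)$. Against ordinary ℓ¹ minimization it must capture half of the total of the $|v_i|$. The advantage is that $g_i(v)$ is a sum of many terms and can be nearly constant in $i$.

We apply this to $K$ disjoint copies of the grid $\{1,\dots,q\}^d$, $q\ge2$, with nearest-neighbor edges. Thus $m=Kq^d$ and $N\le dm$. Given $G_1,\dots,G_K\in\mathbb R^{d\times n}$, define a codebook by
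$$(Ax)_{k,\omega}=\langle\omega,G_kx\rangle,\qquad 1\le k\le K,\quad\omega\in\{1,\dots,q\}^d. \tag{5}$$
This is a concatenated code in the sense of [15]. Its inner codewords are the linear functions on a grid.

*Proposition 4:* Suppose $e$ has $\tau_kq^d$ nonzero entries in the $k$-th grid. Then for every $z$,
$$\|M(e+Az)\|_1-\|Me\|_1\ \ge\ q^d\sum_{k=1}^K\Big(1-\frac1q-2\tau_k\Big)\|G_kz\|_1. \tag{6}$$

*Proof:* Let $v=Az$ and $u=G_kz$. The $k$-th grid has $q^d(1-1/q)$ edges in direction $a$, and each contributes $|u_a|$ to $\|Mv\|_1$.

If a vertex $i$ has two neighbors in direction $a$, they contribute $2|u_a|$ to $g_i(v)$ and $0$ to $(Lv)_i$. If it has one, the contributions are $|u_a|$ and $\pm u_a$. Hence $g_i(v)+|(Lv)_i|\le2\|u\|_1$, and (4) gives (6). ■

*Example 5:* Take $K=1$, $d=n=2$, $q=5$, and let $G_1$ be the identity. The right side of (6) is $(20-2\|e\|_0)\|z\|_1$. So this $25\times2$ codebook corrects any $9$ errors using $40$ differences. By Proposition 2, no $25\times2$ codebook with a square $M$ has threshold above $8$.

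### B. Codes of positive rate

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Put $\mu=d\sqrt{2/\pi}$ and $X=\|g\|_1/\mu$, so that $\mathbb EX=1$. Define $\theta$ and $\rho_d$ by
$$\mathbb E[X\mathbf 1_{X>\theta}]=\tfrac12,\qquad\rho_d=\mathbb P(X>\theta).$$
Numerically, $\rho_1\approx0.239$, the constant of [2], and $\rho_2\approx0.303$.

Since $\theta\rho_d\le\frac12\le\theta(1-\rho_d)$, we have $\theta\ge\frac12\ge\rho_d$. Also $\operatorname{Var}X=(\pi/2-1)/d$, so
$$\tfrac12-\rho_d=\mathbb E[(X-1)\mathbf 1_{X>\theta}]\le\tfrac12\,\mathbb E|X-1|\le\frac{0.38}{\sqrt d}. \tag{7}$$
In particular $\rho_6>1/3$.

*Theorem 6:* Let $d\ge1$, $0<\varepsilon<\rho_d$, $q\ge4/\varepsilon$ and
$$Kd\ \ge\ 256\,n\,\varepsilon^{-2}\ln(49/\varepsilon).$$
Let the matrices $G_k$ in (5) have independent standard normal entries. With probability at least $1-2\exp(-Kd\varepsilon^2/256)$, the following holds for all $x_0$, all $\nu\in\mathbb R^m$ and all $e$ with $\|e\|_0\le(\rho_d-\varepsilon)m$. Every solution of (1) with $y=Ax_0+e+\nu$ satisfies
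$$\|\hat x-x_0\|_2\le\frac{24\,\|\nu\|_1}{\varepsilon m}. \tag{8}$$
In particular, $T^*(A;M)\ge\lfloor(\rho_d-\varepsilon)m\rfloor$.

Conversely, for fixed $d$ and $\varepsilon$, $T^*(A;M)<(\rho_d+\varepsilon)m$ with probability tending to one as $K\to\infty$.

*Proof:* We combine (6) with a concentration and net argument of the kind used in [2]. We need three standard facts [16].

- A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\Lambda^2))$.
- A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$.
- The unit sphere in $\mathbb R^n$ has an $\eta$-net with at most $(1+2/\eta)^n$ points.

For a unit vector $z$, put $X_k=\|G_kz\|_1/\mu$ and define
$$\psi(t)=(1-1/q)\,t-2(t-\theta)_+,\qquad F(z)=\frac1K\sum_k\psi(X_k).$$
Since $0\le\tau_k\le1$, we have $\tau_kX_k\le(X_k-\theta)_++\theta\tau_k$. The average of the $\tau_k$ is at most $\rho_d-\varepsilon$. So the right side of (6) is at least
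$$m\mu\,\big(F(z)-2\theta(\rho_d-\varepsilon)\big). \tag{9}$$
From $\mathbb E(X-\theta)_+=\frac12-\theta\rho_d$ we get
$$\mathbb EF(z)=2\theta\rho_d-1/q\ge2\theta\rho_d-\varepsilon/4.$$

Stack the $G_k$ into $G\in\mathbb R^{Kd\times n}$. The function $\psi$ is $\frac32$-Lipschitz, so $F$ is $(2/\sqrt{Kd})$-Lipschitz as a function of $Gz$. Hence $F(z)<\mathbb EF(z)-\varepsilon/4$ with probability at most $\exp(-Kd\varepsilon^2/128)$. We take a union bound over an $(\varepsilon/24)$-net, whose size is at most $(49/\varepsilon)^n\le\exp(Kd\varepsilon^2/256)$.

In addition, $\|G\|\le3\sqrt{Kd}$ except with probability $\exp(-Kd/2)$, and then $F$ is $6$-Lipschitz in $z$. With the stated probability we thus have
$$F(z)\ge2\theta\rho_d-3\varepsilon/4\qquad\text{for every unit vector } z.$$
As $\theta\ge\frac12$, the quantity (9) is then at least $m\mu\varepsilon/4$. By homogeneity,
$$\|M(e+Az)\|_1-\|Me\|_1\ge\frac{\varepsilon dm}{6}\,\|z\|_2\qquad\text{for all } z. \tag{10}$$

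Take $z=x_0-\hat x$. Optimality gives $\|M(e+\nu+Az)\|_1\le\|M(e+\nu)\|_1$. So the left side of (10) is at most $2\|M\nu\|_1\le4d\|\nu\|_1$. This proves (8).

For the converse, fix a unit vector $z$, and choose $\theta'<\theta$ with $\mathbb P(X>\theta')=\rho_d+\varepsilon/2$. Then $\mathbb E[X\mathbf 1_{X>\theta'}]>\frac12$. By the law of large numbers, with probability tending to one, the grids with $X_k>\theta'$ number at most $(\rho_d+\varepsilon)K$ and carry more than half of $\sum_kX_k$. The error that equals $-Az$ on these grids and vanishes elsewhere violates (2). ■

*Corollary 7:* For every $0<\varepsilon<1/2$ there is $R(\varepsilon)\ge\exp(-O(\varepsilon^{-2}\ln(1/\varepsilon)))$ with the following property. For all sufficiently large $m$ there are a codebook $A\in\mathbb R^{m\times n}$ with $n\ge R(\varepsilon)m$, and an incidence matrix $M$ with at most $2m/\varepsilon^2$ rows, such that
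$$T^*(A;M)\ge(1/2-\varepsilon)\,m .$$

*Proof:* Let $d=\lceil\varepsilon^{-2}\rceil$, $q=\lceil8/\varepsilon\rceil$, $K=\lfloor m/q^d\rfloor$ and $n=\lfloor K/(1024\ln(98/\varepsilon))\rfloor$. Apply Theorem 6 with $\varepsilon/2$ in place of $\varepsilon$. By (7), the threshold is at least $\lfloor(1/2-0.88\varepsilon)Kq^d\rfloor$. This exceeds $(1/2-\varepsilon)m$ for large $m$. Pad the code to length $m$ with zero entries that $M$ ignores. ■

By (3), the fraction $1/2$ cannot be improved.

### C. The number of differences needed

The gap of order $1/\sqrt d$ in (7) cannot be avoided by changing the graph, the weights or the codebook.

*Theorem 8:* For every integer $d\ge1$ there is $n_0$ with the following property. If $n\ge n_0$, and $M$ has at most $dm$ rows, each with at most two nonzero entries, then for every $A$,
$$T^*(A;M)\le\Big(\frac12-\frac1{900\sqrt d}\Big)m .$$

*Proof:* Write $T=T^*(A;M)=(1/2-\varepsilon)m$. By (3), $\varepsilon>0$, and we may assume $\varepsilon\le1/4$. Then $\lambda(x)=\|MAx\|_1/m$ is a norm.

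We first distribute $\|Mv\|_1$ among the entries of $v=Ax$. A row of $M$ that involves entry $i$ has value $a+b$ at $v$, where $a$ is the term from entry $i$ and $b$ is the other term, or zero if there is none. Let $\phi_i\ge0$ be the sum of $\frac12(|a+b|+|a|-|b|)$ over these rows. Write $v^S$ for $v$ with the entries outside $S$ set to zero. Checking one row at a time gives
$$\sum_i\phi_i=m\lambda,\qquad\|Mv^S\|_1-\|Mv^{S^c}\|_1=\sum_{i\in S}\phi_i-\sum_{i\notin S}\phi_i .$$
Apply (2) with $e=-v^S$. It follows that any $T$ of the $\phi_i$ sum to at most $m\lambda/2$, and any $m-T$ of them sum to at least $m\lambda/2$.

Let $U=\{i:\phi_i>\lambda\}$. If $|U|\ge T$, averaging over its $T$-subsets gives $\sum_U\phi_i\le|U|\lambda/(1-2\varepsilon)$. If $|U|<T$, averaging over the $(m-T)$-subsets of $U^c$ gives $\sum_{U^c}\phi_i\ge|U^c|\lambda/(1+2\varepsilon)$. In both cases
$$\sum_i|\phi_i-\lambda|=2\sum_{i\in U}(\phi_i-\lambda)\le8\varepsilon m\lambda\qquad\text{for every } x. \tag{11}$$

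We now show that the $\phi_i$ cannot be this close to constant. Put $D=4d+1$ and $\eta=1/(12\sqrt D)$. Dvoretzky's theorem [17] states that a normed space of sufficiently large dimension contains a subspace of any prescribed dimension on which the norm is Euclidean up to any prescribed factor greater than one. The length of a Gaussian vector in that subspace concentrates. So for $n\ge n_0(d)$ there is a centered Gaussian vector $x$ with $\mathbb E|\lambda(x)-1|\le\eta$.

At least half of the entries occur in at most $4d$ rows of $M$. By (11) and $\mathbb E\lambda\le2$, one such entry $i$ satisfies
$$\mathbb E|\phi_i-1|\le32\varepsilon+\eta. \tag{12}$$
This $\phi_i$ is a positively homogeneous function of at most $D$ centered, jointly Gaussian variables. Hence it is distributed as $WY$, where $W$ is the length of a standard Gaussian vector in $\mathbb R^D$ and $Y\ge0$ is independent of $W$.

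By Stirling's inequality, the density of $\ln W$ is at most
$$\frac{2(D/2)^{D/2}\exp(-D/2)}{\Gamma(D/2)}\le\sqrt{D/\pi}.$$
With $t=1/(3\sqrt D)$, conditioning on $Y$ gives
$$\mathbb P(|\phi_i-1|\le t)\le\sqrt{D/\pi}\,\ln\frac{1+t}{1-t}\le\frac12 .$$
So $\mathbb E|\phi_i-1|\ge1/(6\sqrt D)$. Together with (12), this yields $\varepsilon\ge1/(384\sqrt D)\ge1/(900\sqrt d)$. ■

## IV. RESCALING AN ARBITRARY CODEBOOK

In §III the codebook was designed together with $M$. We now take $A$ as given. We borrow from information set decoding [18] and random sample consensus [19] the idea of estimating the message from $n$ entries and checking the estimate against others. The task is to carry out this check inside one fixed ℓ¹ norm.

A *test* is a pair $(I,b)$, where $A_I$ is an invertible $n\times n$ submatrix and $b\in\mathbb R^m$ satisfies $b^TA=0$. Fix $H>0$. Each test contributes to $M$ the $2n$ rows
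$$w\mapsto Hb^Tw\pm(A_I^{-1}w_I)_a,\qquad a=1,\dots,n. \tag{13}$$
Given an error $e$, put $\xi=A_I^{-1}e_I$. We call the test

- *clean* if $\xi=0$ and $b^Te=0$;
- *rejected* if $H|b^Te|>\|\xi\|_\infty$;
- *false* otherwise, that is, if $\xi\neq0$ and $H|b^Te|\le\|\xi\|_\infty$.

*Proposition 9:* Let $M$ be formed by (13) from a finite list of tests. If clean tests outnumber false ones for every $e$ with $\|e\|_0\le T$, then $T^*(A;M)\ge T$.

*Proof:* We use the identity $|s+t|+|s-t|=2\max(|s|,|t|)$. A test contributes
$$2\sum_{a=1}^n\max\big(H|b^Te|,\ |\xi_a+tz_a|\big)$$
to $\|M(e+tAz)\|_1$. The right derivative at $t=0$ is $2\|z\|_1$ for a clean test, zero for a rejected test, and at least $-2\|z\|_1$ for a false test. The total is positive for $z\ne0$, and convexity gives (2). ■

As in [7], the rows of $A$ are *in general directions* if any $n$ of them are independent. Define
$$\Pi=\binom mT\Big/\binom{m-n}T,\qquad\kappa(\beta)=\frac{\ln(1/\beta)}{\ln((1-\beta)/\beta)} .$$
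Here $1/\Pi$ is the probability that a random $n$-set of entries avoids $T$ given ones.

*Theorem 10:* Let $A$ have rank $n$, and let $1\le T<\Delta/2$. There is $M$ with $T^*(A;M)\ge T$ and at most $CmnP\ln(2mP)$ rows, where $C$ is an absolute constant and $P=\binom mT$.

If the rows of $A$ are in general directions and $\beta=T/(m-n)<1/2$, one may instead take $P=(8\Pi)^{\kappa(\beta)}$.

*Proof:* We draw a test as follows. First draw $I$, with $A_I$ invertible, and a set $J\subset I^c$, from a distribution specified below. Then draw independent standard normal $\gamma_j$, and define $b$ by
$$b^Tw=\sum_{j\in J}\gamma_j\,(w_j-A_jA_I^{-1}w_I).$$
Clearly $b^TA=0$.

By compactness there is $\delta>0$ such that, for every $x$, at least $\Delta$ entries of $Ax$ have modulus at least $\delta\|x\|_\infty$. Let $e$ have support $S$ with $|S|\le T$. When $\xi\ne0$, call $j$ a *witness* if $j\notin S$ and $|A_j\xi|\ge\delta\|\xi\|_\infty$. There are at least $\Delta-T$ witnesses. None lies in $I$, because $A_j\xi=e_j$ for $j\in I$.

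We will choose the distribution of $(I,J)$ and a number $p\ge1/P$ so that, for every such $e$,
$$\mathbb P\big((I\cup J)\cap S=\emptyset\big)\ge p,\qquad\mathbb P\big(\xi\ne0\text{ and } J\text{ has no witness}\big)\le p/8. \tag{14}$$

For the first claim, let $I\cup J$ be the complement of a uniformly random $T$-set. These rows have rank $n$ since $T<\Delta$, and we let $I$ be any basis among them. As $\Delta-T>T$, the set $J$ contains a witness whenever $\xi\ne0$. So (14) holds with $p=1/\binom mT$.

For the second claim, we have $\Delta=m-n+1$. Let $I$ be a uniformly random $n$-set, and let $J$ consist of $r$ independent uniform draws from $I^c$, where
$$r=\left\lceil\frac{\ln(8\Pi)}{\ln((1-\beta)/\beta)}\right\rceil .$$
The first probability in (14) is at least $p=(1-\beta)^r/\Pi$. The second is at most $\beta^r\le p/8$. Moreover,
$$1/p\le2\Pi(8\Pi)^{\kappa(\beta)-1}\le(8\Pi)^{\kappa(\beta)}.$$

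In either case set $H=8/(\delta p)$. If $J$ contains a witness, then $b^Te$ is conditionally a centered normal variable with standard deviation at least $\delta\|\xi\|_\infty$. The test is then false with probability at most $1/(H\delta)=p/8$. Thus, for each $e$, a random test is clean with probability at least $p$ and false with probability at most $p/4$.

It remains to find one list that works for all $e$. We use the relative Vapnik–Chervonenkis inequalities [20, Theorem 5.1]. Suppose a class of events cuts out at most $Z$ subsets of any $2\ell$ points. Let $f$ be the probability of an event and $\hat f$ its frequency in $\ell$ independent samples. Then each of
$$f-\hat f\le\zeta\sqrt f,\qquad\hat f-f\le\zeta\sqrt{\hat f},\qquad\text{where }\zeta^2=4\ln(12Z)/\ell, \tag{15}$$
holds for the whole class with probability at least $2/3$.

The status of a test is determined by the signs of at most $3n+1\le4m$ linear forms in $e$. The number of sign patterns of $Q\ge m$ linear forms on $\mathbb R^m$ is at most $\sum_{j\le m}2^j\binom Qj\le(5.5\,Q/m)^m$. So we may take $Z=(44\ell)^m$, both for the events "clean for $e$" and for the events "false for $e$".

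Some $\ell=O((m/p)\ln(2m/p))$ gives $\zeta^2\le p/16$. Apply the first inequality of (15) to the clean events and the second to the false events. With positive probability, every $e$ with $\|e\|_0\le T$ has clean frequency at least $3p/4$ and false frequency at most $p/2$. Proposition 9 applies, and $M$ has $2n\ell$ rows. ■

By (3), Theorem 10 gives the exact optimum over all rescalings:
$$\max_MT^*(A;M)=\lfloor(\Delta-1)/2\rfloor .$$
In the second case of the theorem, $\Pi\le(1-\beta)^{-n}\le2^n$. So for fixed $n$ and fixed $\beta<1/2$, every codebook with rows in general directions needs only $O(m\log m)$ rows.

At constant rate the bounds are exponential. The next result shows that this cannot be avoided in general. Since $\kappa(\beta)\to1$ as $\beta\to0$, it also shows that the exponent is asymptotically correct for small error fractions.

*Theorem 11:* Fix $0<R<1$ and $0<\tau<(1-R)/2$. Let $n=\lfloor Rm\rfloor$ and $T=\lfloor\tau m\rfloor$, with $m\to\infty$. There are codebooks $A$ with rows in general directions such that every $M$ with $T^*(A;M)\ge T$ has at least $\Pi^{1-o(1)}=\exp(\Omega(m))$ rows.

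*Proof:* Put $s=n-\lceil\sqrt m\rceil$ and $t=\lfloor2m^{2/3}\rfloor$. We first find $A^0\in\mathbb R^{m\times n}$ whose columns are $t$-sparse and in which any $s$ rows are independent.

Select each position independently with probability $m^{-1/3}$. With probability tending to one, every column has at most $t$ selected positions. The probability that some $j\le s$ rows meet fewer than $j$ columns is at most
$$\sum_{j=1}^sm^{2j}(1-m^{-1/3})^{j(n-j+1)}\le\sum_{j\ge1}\big(m^2\exp(-m^{1/6})\big)^j=o(1).$$
By Hall's theorem, generic values in the selected positions give the required $A^0$.

By compactness there is $c>0$ with $\|u^TA^0\|_1\ge c\|u\|_1$ for all $s$-sparse $u$. Choose $E$ so small that $\|u^TE\|_1\le c\|u\|_1$ for all $u$, and so that $A=A^0+E$ has rows in general directions.

Suppose that $T^*(A;M)\ge T$ and
$$N<\binom m{T-t}\Big/\binom{m-s}{T-t}. \tag{16}$$
By a union bound, some set of $T-t$ entries meets the support of every row of $M$ with more than $s$ nonzeros. Let $e_0$ be a generic vector supported on this set. Let $M'$ consist of the rows of $M$ that vanish at $e_0$. All of these rows are $s$-sparse.

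Let $z$ be a standard basis vector, and apply (2) to the two $T$-sparse errors $\pm he_0-A^0z$. For large $h$ we obtain
$$0<\|M'Ez\|_1-\|M'A^0z\|_1\pm\sum_{j}\operatorname{sign}(M_je_0)\,M_jAz .$$
Adding the two inequalities gives $\|M'Ez\|_1>\|M'A^0z\|_1$. Summing over the $n$ basis vectors gives
$$\sum_u\|u^TE\|_1>\sum_u\|u^TA^0\|_1,$$
where $u^T$ runs over the rows of $M'$. This contradicts the choice of $E$.

Hence (16) fails. By Stirling's formula, its right side is $\Pi\exp(-o(m))$. Finally, $\ln\Pi\ge T\ln(m/(m-n))=\Omega(m)$. ■

## V. DISCUSSIONS

The limits $0.239$ and $1/3$ come from charging one absolute value per received entry. A linear number of additional absolute values brings suitable codes as close to $1/2$ as desired. With no restriction on size, rescaled ℓ¹ minimization has the same worst-case threshold as ℓ⁰ minimization on every codebook.

Several questions remain open. The codes of Corollary 7 are random and their rate is very small, so explicit codes, or a rate polynomial in $\varepsilon$, would be of interest. Theorem 8 covers only rows with at most two nonzero entries, and denser rows might be more economical.

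Finally, at high rate, ordinary ℓ¹ minimization needs $m-n$ of order $T\log(m/T)$ [5]. Proposition 2 extends this requirement to square $M$, and Theorem 10 removes it at exponential cost. We do not know whether the decoder (1) can avoid the logarithm with polynomially many rows.
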